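# A Sharp Dependence Threshold for the Rényi Gaussian Process Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Rényi objective for Gaussian processes ($\mathcal{GP}$s) has an order α that is chosen by trial, and values near 1/2 are reported to work best. We ask how much unmodelled dependence in the noise a given α tolerates. The threshold is α = 1 − 1/Λ, where N/Λ is the effective sample size. Above it, learning the amplitudes, lengthscales, noise variance and inducing points gives the minimax rate. Below it, the objective can absorb a fixed fraction of the noise. For a bootstrap resample, consistency over a Hölder ball holds if and only if α ≥ 1/2, and the noise estimate collapses to zero below a second threshold, 1/e. With few inducing points the usual variational bound (α = 1) also loses the minimax rate, so intermediate orders beat both endpoints.

Keywords: Gaussian process, Rényi α-divergence, bootstrap, correlated noise, empirical Bayes

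## 1 Introduction

Gaussian process regression reconstructs a function from noisy observations by placing a Gaussian prior on it [Rasmussen and Williams, 2006]. The kernel and noise variance are normally learned from the marginal likelihood or from the variational bound of Titsias [2009]. Both objectives take the errors to be independent. This fails for time series, for tables with repeated records, and for bootstrap resamples.

Building on Rényi variational inference [Li and Turner, 2016], Yue and Al Kontar [2021] connected the two objectives through the α-ELBO

$$\mathcal L_\alpha=\log\phi\big(Y\mid 0,\ \sigma^2I+(1-\alpha)K_{f,f}+\alpha Q_{f,f}\big)-\frac{\alpha}{2(1-\alpha)}\log\Big|I+\frac{1-\alpha}{\sigma^2}(K_{f,f}-Q_{f,f})\Big|. \tag{1}$$

Here $\phi$ is the Gaussian density, $K_{f,f}$ is the kernel matrix, and $Q_{f,f}$ is its Nyström approximation from $M$ inducing points. They observed that α ≈ 1/2 predicts better than either endpoint. Their theory concerns the approximate posterior at fixed hyperparameters and singles out no interior value of α.

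We show that α measures the dependence the objective can withstand. Suppose it is maximized on a bootstrap resample of data with noise variance 1. The estimate $\hat\sigma^2$ then has three phases.

| Order | Noise estimate | Posterior mean |
|---|---|---|
| α < 1/e | tends to 0 | interpolates the noise |
| 1/e < α < 1/2 | stays away from 0 and 1 | inconsistent at the inputs |
| 1/2 ≤ α < 1 | tends to 1 | consistent, and minimax if α > 1/2 |

The middle row holds for every signal if the kernel has at least two components, and for weak signals if it has one. Bootstrapping halves the effective sample size. For a time series with nonnegative autocorrelations summing to Λ, the threshold 1/2 becomes 1 − 1/Λ.

### 1.1 Organization

Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 describes the data models, and Sec. 5 explains the constants. Sec. 6 states the results and Sec. 7 concludes. All proofs are in the appendix.

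## 2 Related Work

Five lines of work bear on our question. **First**, sparse variational $\mathcal{GP}$s have a detailed approximation theory [Burt et al., 2020], and their noise estimates have been studied empirically [Bauer et al., 2016]. **Second**, Rousseau and Szabó [2017] give adaptive rates for empirical Bayes. Nieman and Szabó [2025] do so for variational $\mathcal{GP}$s, assuming independent noise of known variance and a finite hyperparameter grid. **Third**, correlated errors are known to mislead automatic smoothers [Opsomer et al., 2001], although likelihood methods are comparatively robust [Krivobokova and Kauermann, 2007]. For splines on a one-dimensional grid, Krivobokova et al. [2022] show that the estimating equation gives a smoothing parameter of the right order under a wrong working correlation. We treat global maxima with free lengthscales, which can fail. **Fourth**, tempering is a standard response to misspecification [Grünwald, 2012, Bhattacharya et al., 2019]. Deflating a likelihood by a design effect [Kish, 1965, Ribatet et al., 2012] and the doubling of posterior variance under bagging [Huggins and Miller, 2019] are known as matters of calibration. Here the same factors decide consistency.

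**Lastly**, the closest results concern minimal penalties [Birgé and Massart, 2007, Arlot and Bach, 2009]. For noise covariance Σ, Caron et al. [2021] prove oracle inequalities for projections $P$ when the penalty exceeds a leading term $\mathrm{tr}(\Sigma P)$, or $\|\Sigma\|\,\mathrm{rank}(P)$. Our time-series threshold is the analogue of the second condition. Our objective is given neither Σ nor the noise scale, it ranges over kernels that can interpolate, and we prove a matching failure. For the bootstrap, $\|\Sigma\|$ diverges, so no spectral bound gives a finite threshold. To our knowledge, neither the thresholds nor the rates below were known for (1).

## 3 Notation and Brief Review

We observe $Y=f+\epsilon\in\mathbb R^N$, where $f_i=f_0(x_i)$ and $x_i\in[0,1]^D$. Fix $\nu>0$ and $J\ge1$, and put $m=\nu+D/2$. Let $\kappa_\ell$ be the unit-variance Matérn kernel with spectral density proportional to $(1+\sum_r\ell_r^2\omega_r^2)^{-m}$. The prior covariance is $\sigma^2k_\theta$, where

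$$k_\theta=\sum_{j=1}^Jc_j\kappa_{\ell_j},\qquad \theta=(c_j,\ell_{jr})\in[e^{-N},e^N]^{J(D+1)}.$$

The inducing set $Z$ is any set of at most $M$ inputs, possibly empty.

Write $K$ for the Gram matrix of $k_\theta$ and $Q$ for its Nyström approximation. Put

$$\beta=1-\alpha,\qquad R=K-Q,\qquad B=Q+\beta R,$$

so that $\beta K\preceq B\preceq K$. Then (1) equals $-\frac N2(\log2\pi\sigma^2+\rho/\sigma^2+z)$, with

$$\rho=\frac1NY^T(I+B)^{-1}Y,\qquad z=\frac1N\Big(\log|I+B|+\frac\alpha\beta\log|I+\beta R|\Big).$$

At α = 1 the last term inside the parentheses is $\mathrm{tr}R$. The best $\sigma^2$ is ρ, so maximizing (1) amounts to minimizing

$$F(\theta,Z)=\rho\,e^z.$$

We call $(\theta,Z)$ a **fit** if $F(\theta,Z)\le\inf_{\theta'}F(\theta',\emptyset)+1/N$. Equation (6) of Yue and Al Kontar [2021] reads

$$\mathcal L_\alpha=\log\mathbb E_U\big[(\mathbb E_{f|U}\,p(Y|f)^\beta)^{1/\beta}\big],$$

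where $U$ denotes the inducing variables. Jensen's inequality gives $F(\theta,Z)\le F(\theta,\emptyset)$. Hence every maximizer of (1) is a fit, whether $Z$ is fixed, sampled or optimized.

A fit yields $\hat\sigma^2=\rho$ and the ordinary posterior mean $\hat f(x)=k_\theta(x,X)(I+K)^{-1}Y$. Its error at the inputs is

$$\mathcal E_{\rm in}=\frac1N\sum_i(\hat f(x_i)-f_0(x_i))^2.$$

## 4 Two Models of Dependence

In both models $\epsilon\sim\mathcal N(0,\Sigma)$ given the design, with $\mathrm{tr}\Sigma=N$. The unit noise variance is a choice of units and is not supplied to the fit.

**Model B (bootstrap).** The original inputs $\bar x_1,\dots,\bar x_N$ are independent draws from a law $P$ with bounded density. Their outputs are $f_0(\bar x_j)+\xi_j$, with independent standard normal $\xi_j$. The data are $N$ rows drawn with replacement, and row $j$ appears $w_j$ times. Thus $\Sigma_{ii'}$ is 1 if $i$ and $i'$ are copies of one row, and 0 otherwise. Here we also consider the test error

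$$\mathcal E_{\rm out}=\int\min\{1,(\hat f-f_0)^2\}\,dP.$$

**Model C (correlated noise).** The inputs are arbitrary and fixed, and $\|\Sigma\|\le\Lambda$ for a constant Λ. In the *stationary case*, $D=1$, $x_i=i/N$ and $\Sigma_{ii'}=\psi_{i-i'}$, where $\psi_k\ge0$ and $\Lambda=\sum_{k\in\mathbb Z}\psi_k<\infty$.

The variance of the average error is asymptotically $2/N$ in Model B and $\Lambda/N$ in the stationary case.

Throughout, α is fixed and $f_0$ lies in a fixed ball of the Hölder space $C^s$, where $0<s<m$ is unknown. We put

$$r_N=N^{-2s/(2s+D)},\qquad a_N=(M+1)(\log N)^2/N,$$

and assume $a_N\to0$. We write "whp" for "with probability tending to one". Every conclusion holds simultaneously for all fits.

## 5 Why α = 1/2

One kernel already displays both constants. In Model B, very short lengthscales make $K$ nearly proportional to Σ. Take $f_0=0$, $Z=\emptyset$ and $B=t\Sigma$. With $w\sim\mathrm{Poisson}(1)$,

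$$\log F\ \to\ \log\mathbb E\frac{w}{1+tw}+\frac1{1-\alpha}\,\mathbb E\log(1+tw).$$

The slope at $t=0$ is $-2+1/(1-\alpha)$. Absorbing a little noise therefore pays exactly when α < 1/2. As $t\to\infty$, the coefficient of $\log t$ is $(1-e^{-1})/(1-\alpha)-1$. Absorbing all of it pays without bound exactly when α < 1/e.

The harder direction is to show that no other kernel gains more. Since σ² is learned, the reward $-\log\rho$ is unbounded, and additive bounds on the fitted noise are not enough. We control it by a differential inequality in the kernel amplitude (Appendix A). We also show that resampling inflates the noise passed by a kernel smoother by a factor of at most about 2, although $\|\Sigma\|$ diverges (Appendix B.3).

## 6 Theoretical Properties

### 6.1 Bootstrap Resamples

**Theorem 1.** *Consider Model B with $0\le\alpha<1$.*

*(a) If α > 1/2, then $\mathcal E_{\rm in}+\mathcal E_{\rm out}=O_P(r_N+a_N)$ and $\hat\sigma^2\to1$ in probability.*

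*(b) If α = 1/2, then $\mathcal E_{\rm in}+\mathcal E_{\rm out}\to0$ and $\hat\sigma^2\to1$ in probability.*

*(c) If α < 1/2, there is $c>0$ such that, whenever $J\ge2$ or $\|f_0\|_\infty\le c$, whp $\hat\sigma^2\le1-c$ and $\mathcal E_{\rm in}\ge c$.*

*(d) If α < 1/e, then whp $\hat\sigma^2\le2/N$. If α > 1/e, then whp $\hat\sigma^2\ge c$ for some $c>0$.*

When $a_N=O(r_N)$, part (a) gives the minimax rate for independent data [Stone, 1982], with no logarithmic loss. The failure in (c) can also reach new inputs.

**Proposition 2.** *In Model B, let α < 1/2, $J=D=1$ and $\nu\in\{\frac12,\frac32,\dots\}$, and let $P$ be uniform. If $f_0$ is a sufficiently small nonzero constant, then whp $\mathcal E_{\rm out}\ge c$ for some $c>0$.*

### 6.2 Correlated Noise

**Theorem 3.** *Consider Model C.*

*(a) If $1-1/\Lambda<\alpha<1$, then $\mathcal E_{\rm in}=O_P(r_N+a_N)$ and $\hat\sigma^2\to1$ in probability.*

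*(b) In the stationary case, if $0\le\alpha<1-1/\Lambda$, then the conclusion of Theorem 1(c) holds.*

The endpoint α = 1 cannot be included in (a), even though we predict with the exact posterior mean.

**Proposition 4.** *In the stationary case, let α = 1 and $L=(M+1)\log N=o(N^{1/(2s+1)})$. There are functions $f_0$, depending on $N$ and bounded in $C^s$, for which whp $\mathcal E_{\rm in}\ge c(NL)^{-s/(s+1)}$. This is of larger order than $r_N$.*

### 6.3 Consequences

#### 6.3.1 Independent Noise

Here Λ = 1. Every α ∈ (0,1) attains the rate $r_N$ on any design, with unknown smoothness and noise variance, even when $M=0$.

#### 6.3.2 Autoregressive Noise

If $\psi_k=\varphi^{|k|}$ with $0<\varphi<1$, then $\Lambda=(1+\varphi)/(1-\varphi)$. For bounded $M$, the worst-case error over a Hölder ball has three regimes:

- It stays positive for $\alpha<2\varphi/(1+\varphi)$.
- It is $O_P(r_N)$ for $2\varphi/(1+\varphi)<\alpha<1$.
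- It is polynomially larger than $r_N$ at α = 1.

In particular, α = 1/2 tolerates φ < 1/3 and fails for φ > 1/3.

## 7 Conclusion

The Rényi objective is safe when 1 − α is below the ratio of effective to nominal sample size, and α = 1/2 is the smallest order that survives the bootstrap. This is a provable mechanism by which intermediate orders beat both endpoints. We do not claim that it caused the gains in the original experiments.

Three cases are not treated: the critical order in Model C, the exact threshold for a single Matérn kernel with a fixed strong signal, and the low-rank predictor of Yue and Al Kontar [2021]. The statements about $\hat\sigma^2$ do not depend on the predictor.

## References

S. Arlot and F. Bach. Data-driven calibration of linear estimators with minimal penalties. *NeurIPS*, 2009.

M. Bauer, M. van der Wilk, and C. E. Rasmussen. Understanding probabilistic sparse Gaussian process approximations. *NeurIPS*, 2016.

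A. Bhattacharya, D. Pati, and Y. Yang. Bayesian fractional posteriors. *Ann. Statist.*, 47, 2019.

L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields*, 138, 2007.

M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 73, 1967.

D. Burt, C. E. Rasmussen, and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *JMLR*, 21, 2020.

E. Caron, J. Dedecker, and B. Michel. Gaussian linear model selection in a dependent context. arXiv:2005.01058, 2021.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

P. Grünwald. The safe Bayesian. *ALT*, 2012.

D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17, 2012.

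J. Huggins and J. Miller. Robust inference and model criticism using bagged posteriors. arXiv:1912.07104, 2019.

L. Kish. *Survey Sampling*. Wiley, 1965.

T. Krivobokova and G. Kauermann. A note on penalized spline smoothing with correlated errors. *JASA*, 102, 2007.

T. Krivobokova, P. Serra, F. Rosales, and K. Klockmann. Adaptive non-parametric estimation of mean and autocovariance in regression with dependent errors. arXiv:1812.06948, 2022.

Y. Li and R. Turner. Rényi divergence variational inference. *NeurIPS*, 2016.

D. Nieman and B. Szabó. Adaptive sparse variational approximations for Gaussian process regression. arXiv:2504.03321, 2025.

J. Opsomer, Y. Wang, and Y. Yang. Nonparametric regression with correlated errors. *Statist. Sci.*, 16, 2001.

C. E. Rasmussen and C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

M. Ribatet, D. Cooley, and A. Davison. Bayesian inference from composite likelihoods, with an application to spatial extremes. *Statist. Sinica*, 22, 2012.

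J. Rousseau and B. Szabó. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.*, 45, 2017.

M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 3, 2002.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.

M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.

X. Yue and R. Al Kontar. An alternative Gaussian process objective based on the Rényi divergence. arXiv:1910.06990, 2021.

# Appendix

Except in Appendix D.4 we take α < 1. Constants $c,C$ do not depend on $N$, which is taken large. For $A\succeq0$, put

$$H(A)=A(I+A)^{-1},\qquad \mathrm{df}(A)=\mathrm{tr}H(A)\le\log|I+A|.$$

The map $H$ is increasing. For $c\ge1$ we have $H(cA)\preceq cH(A)$ and $\log|I+cA|\le c\log|I+A|$.

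Let $V=\|\epsilon\|^2/N$. In Model B, $\|\Sigma\|=\max_jw_j\le\log N$ whp, since $\Pr(w_j\ge k)\le1/k!$. Given the design, $\mathrm{Var}V\le2\|\Sigma\|/N$, so $V\to1$ in probability in both models.

We also use two standard occupancy limits, both in probability. The number $N'$ of distinct rows satisfies $N'/N\to1-1/e$. For integers $p\ge1$ and $q\ge0$, $N^{-1}\sum_jw_j^p\xi_j^{2q}\to\mathbb Ew^p\,\mathbb E\xi^{2q}$, with $w\sim\mathrm{Poisson}(1)$.

## A Deterministic Bounds

### A.1 Scaling the Kernel

Define the symmetric matrix $G(A)$ by

$$v^T(I-G(A))v=\min_{c\in\mathbb R}(v+cf)^T(I+A)^{-1}(v+cf).$$

Then $G$ is increasing, $H(A)\preceq G(A)\preceq I$, and $G(A)-H(A)$ has rank at most one.

Fix $(\theta,Z)$. For $0<t\le1$, let $z(t)$ be $z$ computed from $tB$ and $tR$. Put

$$g(t)=\frac{\epsilon^TG(tB)\epsilon}{\|\epsilon\|^2},\qquad T=\frac{\epsilon^TH(B)\epsilon+f^T(I+B)^{-1}f}{N}.$$

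A dot denotes $t\,d/dt$, and $\|\cdot\|_\theta$ is the RKHS norm of $k_\theta$.

**Lemma 1.**

*(i) We have $\dot z\le z$, $\dot z(0+)=0$ and $\mathrm{df}(tB)\le\beta N\dot z+M$.*

*(ii) The function $g$ is continuous and nondecreasing. For any $\lambda>0$, $(1-g)e^{\lambda z}$ is nondecreasing on every interval where $g\le\lambda\dot z$.*

*(iii) At $t=1$, $\rho\ge V(1-g)+(\sqrt T-\sqrt{Vg})^2$ and $\mathcal E_{\rm in}+\|\hat f\|_\theta^2/N\le T/\beta$.*

*Proof.* (i) Differentiating gives $N\dot z=\mathrm{df}(tB)+\frac\alpha\beta\mathrm{df}(t\beta R)$, which yields the first two claims. Since $B-\beta R$ has rank at most $M$, we have $\mathrm{df}(t\beta R)\ge\mathrm{df}(tB)-M$. This yields the third.

(ii) Let Π project onto $f^\perp$. By duality, the minimum defining $G$ equals $\max_{u\perp f}\{2u^Tv-u^T(I+A)u\}$. Hence $G(A)=I-\Pi+H(\Pi A\Pi)$, and so $\dot G=G-G^2$ along $A=tB$. With $\hat\epsilon=\epsilon/\|\epsilon\|$, Cauchy–Schwarz gives

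$$0\le\dot g=g-\|G\hat\epsilon\|^2\le g(1-g).$$

The dot derivative of $(1-g)e^{\lambda z}$ is therefore at least $(1-g)e^{\lambda z}(\lambda\dot z-g)$.

(iii) Write $H=H(B)$ and put

$$h=\epsilon^TH\epsilon/N,\qquad u=\epsilon^T(I-H)f/N,\qquad b=f^T(I-H)f/N.$$

Then $T=h+b$ and $Vg=h+u^2/b$, with $0/0=0$. Cauchy–Schwarz gives $|h-u|\le\sqrt{TVg}$. Thus

$$\rho=V+T-2(h-u)\ge V+T-2\sqrt{TVg},$$

which is the first claim.

For the second, $\hat f(X)=H(K)Y$ and $\|\hat f\|_\theta^2=Y^TH(K)(I-H(K))Y$. Expanding, the cross terms cancel and

$$N\mathcal E_{\rm in}+\|\hat f\|_\theta^2=\epsilon^TH(K)\epsilon+f^T(I+K)^{-1}f.$$

Now use $B\preceq K\preceq B/\beta$. □

### A.2 From the Objective to the Error

**Lemma 2.** *Let $0<\gamma\le1/2$ and $0<a\le\gamma/2$. Suppose that*

$$g(t)\le(1-2\gamma)\dot z(t)+a\qquad\text{for all }0<t\le1. \tag{2}$$

*Put $\Delta=a+(a/\gamma)^2+(F/V-1)_+$. Then, at $t=1$,*

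$$z\le\Delta/\gamma,\qquad|\rho/V-1|\le\Delta/\gamma,\qquad T\le5V\Delta/\gamma.$$

*Proof.* Let $b=a+(a/\gamma)^2$. We claim that for all $t\le1$,

$$1-g\ge e^{-(1-\gamma)z-b}. \tag{3}$$

Where $g\le a/\gamma\le1/2$, this follows from $\log(1-g)\ge-g-g^2$, (2) and $\dot z\le z$. These $t$ form a nonempty interval $(0,t_0]$, because $g(0+)\le a$. Beyond $t_0$ we have $a<\gamma g$, so (2) gives

$$g\le\frac{1-2\gamma}{1-\gamma}\,\dot z\le(1-\gamma)\dot z.$$

Lemma 1(ii) then carries (3) from $t_0$ to 1.

By Lemma 1(iii) and (3), $F\ge V(1-g)e^z\ge Ve^{\gamma z-b}$. Hence $z\le\Delta/\gamma$, and (3) gives $g\le(1-\gamma)z+b\le\Delta/\gamma$. The bound on ρ follows from $V(1-g)\le\rho\le F\le V(1+\Delta)$. Finally, $(\sqrt T-\sqrt{Vg})^2\le V(\Delta+g)$, so $T\le4Vg+2V\Delta\le5V\Delta/\gamma$. □

## B Stochastic Bounds

### B.1 A Benchmark Kernel

**Lemma 3.** *Let $K_1$ be the Matérn Gram matrix with unit variance and unit lengthscales. Put $h=N^{-1/(2s+D)}$ and $A_0=h^{-2m}K_1/N$. Then*

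$$f^T(I+A_0)^{-1}f+\log|I+A_0|\le CNr_N,$$

*and every fit has $F\le V+O_P(r_N)$.*

*Proof.* The RKHS of this kernel is the Sobolev space $W_2^m$. Since $m>D/2$, its unit ball can be covered by $\exp(C\delta^{-D/m})$ balls of radius δ in the uniform norm on the cube [Birman and Solomyak, 1967].

Evaluation at the inputs maps the unit ball onto an ellipsoid with semi-axes $\sqrt{\lambda_j(K_1)}$. Take $\delta=\frac12\sqrt{\lambda_j/N}$. By volume, covering this ellipsoid at radius $\delta\sqrt N$ needs at least $2^j$ balls. Hence $\lambda_j\le CNj^{-2m/D}$, and

$$\log|I+A_0|\le\sum_j\log(1+Ch^{-2m}j^{-2m/D})\le Ch^{-D}=CNr_N.$$

Extend $f_0$ with compact support and cut off its Fourier transform smoothly at $1/h$. The result $f_h$ satisfies $\|f_0-f_h\|_\infty\le Ch^s$ and $\|f_h\|_{W_2^m}\le Ch^{s-m}$. The variational form of ridge regression gives

$$f^T(I+A_0)^{-1}f\le N\|f_0-f_h\|_\infty^2+CNh^{2m}\|f_h\|^2_{W_2^m}\le CNr_N.$$

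Now take $Z=\emptyset$ and θ with $B=A_0$. Then $z\le Cr_N$ and $\rho\le V+2u+Cr_N$, where $u=\epsilon^T(I+A_0)^{-1}f/N$. Given the design, $u$ is centered with variance at most $C\|\Sigma\|r_N/N$, which is $o(r_N^2)$ whp. □

### B.2 Uniformity over Hyperparameters

We use Theorem 2.1 of Hsu et al. [2012]. If $\mathbb Ee^{u^T\zeta}\le e^{v\|u\|^2/2}$ for all $u$, and $\Gamma\succeq0$, then with probability at least $1-e^{-\tau}$,

$$\zeta^T\Gamma\zeta\le v\big(\mathrm{tr}\Gamma+2\sqrt{\tau\,\mathrm{tr}\Gamma^2}+2\tau\|\Gamma\|\big). \tag{4}$$

The log spectral density of $k_\theta$ is Lipschitz in $\log\theta$, uniformly in frequency. Put $\eta=N^{-4}$. There is therefore a deterministic grid Θ of at most $N^C$ points such that each θ has some $\theta'\in\Theta$ with

$$e^{-\eta}k_\theta\preceq k_{\theta'}\preceq e^\eta k_\theta.$$

Mark the matrices at $\theta'$ by primes. For a vector $v$, $v^TRv$ is the least prior variance of $\sum_iv_if(x_i)$ minus a linear combination of the inducing variables. So $R$ and $R'$ satisfy the same two inequalities. Since $B=K-\alpha R$,

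$$\pm(B-B')\preceq4\eta K. \tag{5}$$

Let $\mathcal B$ consist of the matrices $e^{j/N}B(\theta',Z)$ with $\theta'\in\Theta$, $|Z|\le M$, and integers $-3N^2\le j\le1$. In Model B, let $Z$ range over subsets of the original inputs. Then $|\mathcal B|\le N^{C(M+1)}$.

**Lemma 4.** *Fix $0<\gamma\le1/2$. Whp, for every θ, $Z$ and $0<t\le1$, there is $A\in\mathcal B$ with*

$$\mathrm{df}(A)\le\beta N\dot z(t)+M+4,\qquad Vg(t)\le(1+\gamma)\frac{\mathrm{tr}(\Sigma H(A))}N+\frac{Ca_N}\gamma.$$

*Proof.* By (5) and $K\preceq B/\beta$, we have $e^{-1/N}B\preceq B'\preceq e^{1/N}B$. For $t\ge e^{-3N}$, some $A\in\mathcal B$ therefore satisfies $tB\preceq A\preceq e^{3/N}tB$. For smaller $t$, use the matrix chosen at $e^{-3N}$, whose trace is at most 1.

In both cases $tB\preceq A$ and $\mathrm{df}(A)\le\mathrm{df}(tB)+4$. Lemma 1(i) gives the first claim.

For the second, condition on the design. Apply (4) to $\Gamma=\Sigma^{1/2}G(A)\Sigma^{1/2}$ with $\tau=\log(N|\mathcal B|)$. Whp, for all $A\in\mathcal B$,

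$$\epsilon^TG(A)\epsilon\le(1+\gamma)\mathrm{tr}(\Sigma G(A))+3\|\Sigma\|\tau/\gamma.$$

It remains to use $G(tB)\preceq G(A)$ and $\mathrm{tr}(\Sigma G(A))\le\mathrm{tr}(\Sigma H(A))+\|\Sigma\|$. □

### B.3 The Bootstrap Inflation Factor

**Lemma 5.** *In Model B, let $A$ be the Gram matrix, on the resample, of a kernel that depends only on the original inputs. Let $1\le\lambda\le3$, $0<\gamma\le1/2$ and $\tau>0$. With probability at least $1-\sqrt N e^{1-\tau}$,*

$$\mathrm{tr}(\Sigma H(A))\le\frac\lambda{1-\gamma}\mathrm{df}(A)+\frac N2(2-\lambda+\gamma)_+^2+\frac{C\tau}{\gamma^2}.$$

The proof bounds leverages by their values on a random subsample, a device we take from Cohen et al. [2015].

*Proof.* Condition on the original inputs. The $w_j$ are independent Poisson(1) variables conditioned to sum to $N$, an event of probability at least $1/(e\sqrt N)$. So it suffices to prove the bound for independent Poisson weights, with failure probability $e^{-\tau}$. Put $\delta=2-\lambda+\gamma$ and $q=\delta_+^2/2$.

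*Step 1: one weight.* Let $w\sim\mathrm{Poisson}(1)$, $v>0$, $h=wv/(1+wv)$ and $b=1+1/v$. Using $\mathbb E[w\chi(w)]=\mathbb E\chi(w+1)$ twice,

$$\mathbb E(w-2+\delta)h=\mathbb E\frac{w-1+\delta}{w+b}=\mathbb E\Big[\frac\delta{w+b}-\frac1{(w+b)(w+b+1)}\Big]\le q.$$

The last step uses $w+b+1\le2(w+b)$, and $\delta u-u^2/2\le q$ for $u\ge0$.

Let $X=(w-\lambda)h$ and $h_1=v/(1+v)$. We have $h_1\mathbf 1\{w\ge1\}\le h\le\min(1,wh_1)$. Hence

$$\mathbb EX^2e^{|X|}\le h_1\mathbb E[w(w+3)^2e^{w+3}]\le C_1\mathbb Eh$$

for an absolute constant $C_1\ge1$. Put $\omega=\gamma/C_1$. From $e^u\le1+u+u^2e^{|u|}$,

$$\mathbb Ee^{\omega X}\le1+\omega\,\mathbb E(w-\lambda+\gamma)h\le e^{\omega q}. \tag{6}$$

This also holds for $v=0$.

*Step 2: leverages.* Write the kernel on the original inputs as $p_j^Tp_k$, for vectors $p_j$. For a set $S$ of original rows and $j\notin S$, put

$$\Psi_S=I+\sum_{k\in S}w_kp_kp_k^T,\qquad v_j(S)=p_j^T\Psi_S^{-1}p_j,\qquad h_j(S)=\frac{w_jv_j(S)}{1+w_jv_j(S)}.$$

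Then $h_j(S)$ decreases in $S$. By the Sherman–Morrison formula,

$$\sum_{j\in S}h_j(S\setminus j)=\mathrm{tr}(I-\Psi_S^{-1})\le\mathrm{df}(A),\qquad\mathrm{tr}(\Sigma H(A))=\sum_jw_jh_j([N]\setminus j).$$

*Step 3: decoupling.* Let $S$ contain each index independently with probability $1-\gamma$, independently of $w$. Put $\bar h_j=\mathbb E_Sh_j(S\setminus j)$. Step 2 gives

$$\mathrm{tr}(\Sigma H(A))\le\sum_jw_j\bar h_j,\qquad(1-\gamma)\sum_j\bar h_j\le\mathrm{df}(A). \tag{7}$$

Let $W=\sum_{j\notin S}[(w_j-\lambda)h_j(S)-q]$. Given $S$ and the weights in $S$, its terms are independent. So (6) gives $\mathbb Ee^{\omega W}\le1$. By the inequalities of Jensen and Markov, with probability at least $1-e^{-\tau}$,

$$\mathbb E_SW=\gamma\sum_j[(w_j-\lambda)\bar h_j-q]\le\tau/\omega.$$

Combining this with (7) proves the lemma. □

### B.4 New Inputs

**Lemma 6.** *In Model B, whp every $(\theta,Z)$ satisfies $\mathcal E_{\rm out}\le C(T+z+N^{-1}\log N)$.*

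*Proof.* This is a PAC-Bayes argument in the manner of Seeger [2002] and Catoni [2007]. For a function $u$, let $l_u=\min\{1,(u-f_0)^2\}$.

For Poisson $w$ and $l\in[0,1]$, convexity gives $\mathbb Ee^{-wl}\le1-c_0l$, where $c_0=1-\mathbb Ee^{-w}>0$. Thus, under independent Poisson weights,

$$\mathbb E\exp\Big(c_0N\int l_u\,dP-\sum_il_u(x_i)\Big)\le1.$$

Integrate over $u\sim\pi_{\theta'}=\mathcal{GP}(0,2k_{\theta'})$. Apply Markov's inequality, take a union bound over Θ, and condition on $\sum_jw_j=N$. By the Donsker–Varadhan inequality, whp, for all $\theta'\in\Theta$ and all laws μ of $u$,

$$c_0N\,\mathbb E_\mu\int l_u\,dP\le\mathbb E_\mu\sum_il_u(x_i)+\mathrm{KL}(\mu\|\pi_{\theta'})+C\log N. \tag{8}$$

Given θ, choose $\theta'$ with $k_\theta\preceq2k_{\theta'}\preceq3k_\theta$, and put $A=2K'$. Let μ be Gaussian with mean $\hat f$ and with the posterior covariance of $\pi_{\theta'}$ under unit noise at the $x_i$. Then

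$$\mathrm{KL}(\mu\|\pi_{\theta'})\le\tfrac12\big(\|\hat f\|_\theta^2+\log|I+A|\big),\qquad\mathbb E_\mu\sum_il_u(x_i)\le N\mathcal E_{\rm in}+\mathrm{df}(A).$$

Also $\mathrm{df}(A)\le\log|I+A|\le3Nz/\beta$, since $A\preceq3B/\beta$. Symmetry of μ about $\hat f$ gives $\mathbb E_\mu l_u(x)\ge l_{\hat f}(x)/2$. Substitute these bounds into (8) and use Lemma 1(iii). □

## C Convergence Results

We apply Lemma 5 to all of $\mathcal B$ at once, with $\tau=\log(N|\mathcal B|)$.

*Proof of Theorems 1(a) and 3(a).* In Model C, $\mathrm{tr}(\Sigma H(A))\le\Lambda'\mathrm{df}(A)$ with $\Lambda'=\Lambda$. In Model B, Lemma 5 with $\lambda=2+\gamma$ gives the same bound with $\Lambda'=(2+\gamma)/(1-\gamma)$, up to an added $O(Na_N)$.

The hypothesis on α lets us fix γ so small that

$$(1+\gamma)\beta\Lambda'\le(1-\gamma)(1-2\gamma).$$

Whp $V\ge1-\gamma$. Lemma 4 then gives (2) for all $(\theta,Z)$, with $a=Ca_N$. By Lemma 3, every fit has $\Delta=O_P(r_N+a_N)$. Lemmas 2, 1(iii) and 6 finish the proof. □

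*Proof of Theorem 1(b).* Now β = 1/2. Fix $\gamma\le1/200$ and take $\lambda=2-12\gamma$ in Lemma 5. With Lemma 4 and $V\ge1-\gamma$, whp

$$g\le\frac{(1+\gamma)(1-6\gamma)}{(1-\gamma)^2}\dot z+\frac{1+\gamma}{1-\gamma}\cdot\frac{169\gamma^2}2+o(1)\le(1-2\gamma)\dot z+100\gamma^2.$$

So Lemma 2 applies with $a=100\gamma^2\le\gamma/2$, and every fit has $\Delta/\gamma\le10100\gamma+o_P(1)$. Since γ is arbitrary, $T$, $z$ and $|\rho-1|$ tend to zero in probability. Apply Lemmas 1(iii) and 6. □

## D Failure Results

### D.1 Below the Threshold

*Proof of Theorems 1(c) and 3(b).* We first find a unit-variance Matérn Gram matrix $E$ and a constant $\Lambda'>1/\beta$ such that whp

$$\epsilon^TE\epsilon\ge\Lambda'N,\qquad\|E\epsilon\|^2\le CN. \tag{9}$$

In Model B, take all lengthscales equal to $e^{-N}$. Whp the original inputs are at least $N^{-3}$ apart, so $\|E-\Sigma\|\to0$. Moreover

$$\frac{\epsilon^T\Sigma\epsilon}N=\frac1N\sum_jw_j^2\xi_j^2\to2,\qquad\frac{\|\Sigma\epsilon\|^2}N=\frac1N\sum_jw_j^3\xi_j^2\to5.$$

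Since $2>1/\beta$, (9) follows.

In the stationary case, take lengthscale $\ell/N$ with ℓ fixed. Then $\|E\|$ is bounded, and $\epsilon^TE\epsilon$ has variance $O(N)$. Its mean divided by $N$ tends to $\sum_k\kappa_\ell(0,k)\psi_k$. This sum tends to $\Lambda>1/\beta$ as $\ell\to\infty$, so (9) holds for a large ℓ.

Now $(I+tE)^{-1}\preceq I-tE+t^2E^2$. For a small fixed $t$ and some $c_1>0$, whp

$$e^{t/\beta}\,\frac{\epsilon^T(I+tE)^{-1}\epsilon}N\le e^{t/\beta}(V-t\Lambda'+Ct^2)\le1-c_1.$$

Take $Z=\emptyset$. Choose θ with $B=tE$ if $J=1$, and with $B=tE+A_0$ if $J\ge2$. Since $\mathrm{tr}E=N$, Lemma 3 gives $z\le t/\beta+o(1)$. By the triangle inequality,

$$\sqrt{N\rho}\le\big(\epsilon^T(I+tE)^{-1}\epsilon\big)^{1/2}+\big(f^T(I+B)^{-1}f\big)^{1/2}.$$

The last term is at most $\sqrt N\|f_0\|_\infty$, and it is $o(\sqrt N)$ when $J\ge2$. Under either hypothesis, therefore, every fit has $\hat\sigma^2\le F\le1-c$ whp.

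Finally, $\|Y-\hat f(X)\|^2=Y^T(I+K)^{-2}Y\le N\rho$. Hence $\sqrt{\mathcal E_{\rm in}}\ge\sqrt V-\sqrt{1-c}$. □

### D.2 The Threshold 1/e

*Proof of Theorem 1(d).* Let α < 1/e and take $E$ as above. The Gram matrix of the original inputs tends to $I$, so whp $\Sigma/2\preceq E\preceq2\Sigma$. The vector $Y$ lies in the range of Σ, whose $N'$ nonzero eigenvalues lie in $[1,N]$. With $Z=\emptyset$, $B=tE$ and $t=e^{\sqrt N}$,

$$F\le\frac{2\|Y\|^2}{Nt}(1+2tN)^{N'/(\beta N)}.$$

The exponent tends to $(1-1/e)/\beta<1$. So whp this is at most $1/N$, and every fit has $\hat\sigma^2\le F\le2/N$.

Now let α > 1/e and put $\delta=(\alpha-1/e)/3$. The projection $P_0$ onto the range of Σ satisfies $P_0\preceq\Sigma$. Hence

$$\mathrm{tr}(\Sigma H(A))\le\mathrm{df}(A)+\mathrm{tr}(\Sigma-P_0)=\mathrm{df}(A)+N-N'.$$

Using $g\le1$ and Lemma 4 with small γ, whp $g\le1/e+\beta\dot z+\delta$ for all θ, $Z$ and $t$. In particular $g(0+)<1-\delta$.

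Wherever $g>1-\delta$, we get $\beta\dot z\ge\beta+\delta$. There $g\le1\le\lambda\dot z$, with $\lambda=\beta/(\beta+\delta)<1$. Lemma 1(ii) gives $1-g\ge\delta e^{-\lambda z}$ at $t=1$, and so $\rho\ge V\delta e^{-\lambda z}$.

By Lemma 3, whp every fit has $2\ge F\ge V\delta e^{(1-\lambda)z}$. Thus $z\le C$ and $\rho\ge c$. □

### D.3 Test Error

*Proof of Proposition 2.* Let $f_0\equiv\mu$ and $d=\hat f(X)-f$. By Appendix D.1, whp $\sum_i(2\epsilon_id_i-d_i^2)\ge cN$.

For a small fixed δ, the terms with $|d_i|\le\delta$ contribute at most $cN/2$. Every other term is at most $\epsilon_i^2$. So the distinct rows with $|d_i|>\delta$ have $\sum w_j\xi_j^2\ge cN/2$. Whp $\sum_jw_j^2\xi_j^4\le7N$, so Cauchy–Schwarz shows that there are at least $c_1N$ such rows.

Put $c_2=c_1/4$. By Chebyshev's inequality, whp at most $2c_2N$ pairs of original inputs lie within $c_2/N$ of each other. Hence at least $c_1N/2-1$ gaps between consecutive data inputs have length at least $c_2/N$ and satisfy $|\hat f-\mu|>\delta$ at their left end.

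Here $m=\nu+1/2$ is an integer. Inside a gap, $(\partial^2-\ell^{-2})^m\hat f=0$, where ℓ is the fitted lengthscale. Consider any solution of $\partial(\partial^2-\lambda^2)^mu=0$ with $0\le\lambda\le1$, and put $|u|_*=\max_{0\le i\le2m}|u^{(i)}(0)|$. Then

$$\int_0^1\min(1,u^2)\ge c\min(1,|u|_*^2). \tag{10}$$

For $|u|_*=1$ this follows by compactness in λ and the initial data. The general case follows from $\min(1,a^2u^2)\ge\min(1,a^2)\min(1,u^2)$.

Apply (10) to $u=\hat f-\mu$ on each of the gaps found above.

- If the gap is no longer than ℓ, rescale it to $[0,1]$. Then $|u|_*\ge\delta$.
- Otherwise, at least half of it is tiled by intervals of length ℓ. On each of these, after rescaling, $|(\partial^2-1)^mu|=|\mu|$. So $|u|_*\ge2^{-m}|\mu|$.

Each such gap therefore contributes at least $c/N$ to $\mathcal E_{\rm out}$. □

### D.4 The Endpoint α = 1

*Proof of Proposition 4.* Put $k=\lceil C_0(NL)^{1/(2s+2)}\rceil$ for a large constant $C_0$, and put $v=Nk^{-2s-1}$. Then $v\to\infty$ and $vL\le C_0^{-2s-2}k=o(N)$.

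Fix a nonzero smooth function χ supported in $(0,1)$. With independent random signs $\zeta_j$, let

$$f_0(x)=k^{-s}\sum_{j=0}^{k-1}\zeta_j\chi(kx-j).$$

These functions are bounded in $C^s$. We have $\|f\|^2\asymp kv$, and $\|Y\|^2/N\to1$ in probability. Jointly in the signs and the noise, $Y$ satisfies the hypothesis of (4) with parameter $Cv$. So whp

$$Y^TH(A)Y\le Cv(\mathrm{df}(A)+L) \tag{11}$$

for every matrix $A=K'$ or $A=Q'$ arising from $\theta'\in\Theta$ and $|Z|\le M$.

Comparing with $c_j=e^{-N}$ shows that every fit has $F\le(1+2/N)\|Y\|^2/N$. On the other hand, $N\rho\ge\|Y\|^2/(1+JNe^N)$. Hence $z\le2N$ and $\mathrm{tr}R\le2N^2$, so $K\preceq2N^2(I+Q)$.

Inequality (5) holds at α = 1 and now gives $I+Q'\succeq(1-8N^{-2})(I+Q)$. Since $\mathrm{df}(Q')\le M$, (11) yields $\rho\ge(1-CvL/N)\|Y\|^2/N$. Therefore

$$\mathrm{df}(K)\le\log|I+Q|+\mathrm{tr}R=Nz\le CvL.$$

Using (11) again,

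$$\|\hat f(X)\|^2\le2Y^TH(K')Y\le Cv^2L\le CC_0^{-2s-2}kv.$$

For large $C_0$ this is at most $\|f\|^2/4$. So whp $\mathcal E_{\rm in}\ge ck^{-2s}$. For each $N$, some fixed choice of signs achieves at least this probability. □
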